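\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\xhdr}[1]{\vspace{1.2mm}\noindent{{\bf #1.}}}
\newcommand{\memorize}{\textsc{Memorize}}
\newcommand{\tally}{\textsc{Tally}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ph}{\hat p}
\newcommand{\eps}{\varepsilon}

\title{Optimizing Human Learning under the Spacing Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reviews that are spread over time leave more durable memories than reviews that are massed together. Which reviewing schedule is optimal for a learner who shows this effect? We answer this question, over long horizons, for learners who learn in proportion to their errors and forget on many time scales. We first prove a conservation law: to leading order, such a learner fails the same number of recalls under every schedule that keeps recall high. For forgetting curves that decay as $t^{-\nu}$, $0<\nu<1$, we then determine the trade-off between reviews and forgetting over all adaptive schedules, including its constant. To maximize average recall, the $k$-th review should take place at a time proportional to $k^{2/(1+\nu)}$. Uniform and fixed-threshold schedules need $(1+\nu)^2/(4\nu)$ times as many reviews, whereas an algorithm that only counts failed recalls attains the optimum. Under the quadratic loss of Tabibian et al., their \memorize{} rule is asymptotically optimal at every price of effort if and only if the forgetting curve is not integrable, even when items help or interfere with one another. We also find the asymptotically optimal intensities for reviews of groups of items.
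\end{abstract}

\section{Introduction}
Two findings have shaped the study of memory since Ebbinghaus~\cite{ebbinghaus}. Forgetting slows down as a memory ages, roughly as a power law~\cite{wixted}, and a review does more for long-term retention if it does not closely follow the previous one~\cite{cepeda}. The second finding, the \emph{spacing effect}, is the rationale for spaced repetition. It does not tell us how to place a long sequence of reviews, and whether the gaps should expand, stay equal or contract has been debated for decades~\cite{landauer,karpicke,kupper,kang}.

Tabibian et al.~\cite{tabibian} turned the design of a schedule into a control problem for a marked temporal point process. They proposed \memorize, which reviews an item at a rate proportional to the probability of having forgotten it, and a variant of this rule later did well in a large randomized trial~\cite{upadhyay}. In their memory models, a review multiplies the forgetting rate by a constant that depends only on the outcome of the recall. They found this adequate for their data, but it means that a success after one minute is worth as much as a success after one month. As a richer alternative they wrote down the dynamics of the Multiscale Context Model (MCM)~\cite{mozer}, and left the optimization of such models open. They also asked about other losses, dependent items, groups of items and preferred reviewing times.

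In this paper, we solve these problems over long horizons for multiscale models in which one error signal drives learning on all time scales. These models have power-law forgetting and a spacing effect with the inverted U-shape seen in experiments. Their state is in general infinite dimensional, and we do not attempt to solve a Hamilton-Jacobi-Bellman (HJB) equation. Our starting point is that failed recalls are \emph{conserved}: while recall stays high, their number up to time $T$ is asymptotically a fixed multiple of a function $R(T)$ determined by the forgetting curve (Theorem~\ref{thm:conservation}). From there we obtain the following results.
\begin{itemize}
\item For power-law forgetting and every loss $(1-m)^b$, $b\ge1$, in the recall probability $m$, we find the leading term of the smallest loss attainable with $n$ reviews, and show that optimal schedules must expand polynomially (Theorem~\ref{thm:frontier}). For $b=1$, the optimum is attained by an algorithm, \tally, which uses no memory model (Theorem~\ref{thm:tally}). Uniform, threshold and geometric schedules do not attain it (Proposition~\ref{pro:baselines}).
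\item Under quadratic loss, \memorize{} is asymptotically optimal for every nonintegrable forgetting curve and every positive definite pattern of transfer and interference between items. The condition on the curve cannot be dropped (Theorem~\ref{thm:dependent}).
\item If independent items are reviewed in overlapping groups, a weighted form of \memorize{} is asymptotically optimal, with weights given by a convex program (Theorem~\ref{thm:groups}).
\end{itemize}
The MCM itself gives each time scale its own error signal. For that model we prove a narrower result, which requires the slowest time scale to be well separated from the others (Appendix~\ref{app:mcm}).

\xhdr{Further related work}
The intensities in~\cite{tabibian,upadhyay} are derived as pointwise limits of solutions to HJB equations for auxiliary losses. We do not use that argument, and we make no claim about the memory models considered there. Novikoff et al.~\cite{novikoff} take the admissible gaps as given and study which schedules respect them. Reddy et al.~\cite{reddy} optimize an approximation of a queueing model. Hunziker et al.~\cite{hunziker} prove a data dependent approximation guarantee for a greedy teacher. Ye et al.~\cite{ye} and Schill~\cite{schill} fit models with a spacing effect and two or three state variables, and solve them by numerical dynamic programming. For ACT-R and the MCM, schedules have been obtained from local criteria or by simulation~\cite{pavlik,khajah}. We are not aware of an earlier lower bound over all adaptive schedules that is matched by an explicit rule in a multiscale model.

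The ingredients of our memory model are standard. It combines error-driven learning~\cite{rescorla} with several rates of decay, as in the state-space models of motor learning~\cite{smith,kording}; a related fractional model appears in~\cite{lubashevsky}. Lee et al.~\cite{lee} apply Pontryagin's principle to state-space models in order to choose between tasks within a session. Njaradi et al.~\cite{njaradi} derive a feedback rule for the effort of a learner who follows a gradient flow. Our proofs use resolvents of Volterra equations~\cite{gls}, together with a convexity inequality and a logarithmic test function that come from the theory of time-fractional diffusion~\cite{zacher}.

\section{Problem Formulation}\label{sec:formulation}
We describe the memory model, then the schedules we allow, and finally the two optimization problems.

\xhdr{Modeling human memory}
Memory consists of units that decay at different rates $\lambda$, weighted by a probability measure $\gamma$ on $(0,\infty)$ with finite mean. The \emph{forgetting curve} is
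\[
K(t)=\int e^{-\lambda t}\,\gamma(d\lambda).
\]
We say that $K$ is a \emph{power law} if $K(t)\sim c_0t^{-\nu}$ as $t\to\infty$, with $c_0>0$ and $0<\nu<1$. For example, a Gamma distribution gives $K(t)=(1+\omega t)^{-\nu}$.

Let $\Ical$ be a finite set of items. As in~\cite{tabibian}, the $k$-th review is a triplet $(i_k,t_k,r_k)$ of an item, a time and a binary recall. Here $0\le t_1\le t_2\le\cdots$, and simultaneous reviews are processed in order. The review adds an amount $a_k$, specified below, to all units of item $i_k$. With $e_i$ the $i$-th coordinate vector, the state is
\begin{equation}\label{eq:state}
x_\lambda(t)=\sum_{t_k\le t}a_ke^{-\lambda(t-t_k)}e_{i_k},\qquad
z(t)=\int x_\lambda(t)\,\gamma(d\lambda)=\sum_{t_k\le t}a_kK(t-t_k)e_{i_k}.
\end{equation}
The strengths of the items are $s(t)=Cz(t)$, where $C$ is a symmetric positive definite matrix with unit diagonal. Positive entries of $C$ model transfer, negative entries model interference, and $C=I$ gives independent items. The probabilities of recalling and of failing to recall item $i$ are
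\[
m_i(t)=\min\{1,\max\{0,s_i(t)\}\},\qquad p_i(t)=1-m_i(t).
\]
Let $\ph_k$ be the value of $p_{i_k}$ just before review $k$. Given the past, the recall fails ($r_k=0$) with probability $\ph_k$, and
\begin{equation}\label{eq:update}
a_k=\eps_k\ph_k,\qquad \eps_k=\alpha_{i_k}r_k+\beta_{i_k}(1-r_k).
\end{equation}
The learning rates $\alpha_i,\beta_i\in(0,1]$ apply after a success and a failure, respectively, and $\eps_0$ denotes the smallest of them. For a single item we drop the index $i$, and then $m=s=z\in[0,1]$.

This model has a spacing effect. Take one item, $\alpha=\beta$ and $K(t)=(1+\omega t)^{-\nu}$. After two reviews separated by a gap $\Delta$, and a further delay $\tau$, the recall probability is $\alpha K(\Delta+\tau)+\alpha(1-\alpha K(\Delta))K(\tau)$. Its derivative in $\Delta$ has the sign of
\[
\alpha K(\tau)-\Big(\frac{1+\omega\Delta}{1+\omega\Delta+\omega\tau}\Big)^{1+\nu}.
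\]
Once $\alpha(1+\omega\tau)>1$, recall therefore first rises and then falls with the gap. The best gap is of order $\tau^{1/(1+\nu)}$ for large $\tau$. It grows with the delay while becoming a smaller fraction of it, which is the pattern reported by Cepeda et al.~\cite{cepeda}.

\xhdr{Modeling spaced repetition}
A \emph{schedule} is any rule that chooses $(i_k,t_k)$ from the earlier reviews, their outcomes and independent randomness, and makes finitely many reviews in bounded time. It may use full knowledge of the model. We write $N_i(t)$ and $F_i(t)$ for the numbers of reviews and of failed recalls of item $i$ in $[0,t]$. If $N_i$ has an intensity $u_i$, then
\begin{equation}\label{eq:flux}
\EE F_i(T)=\EE\int_0^Tp_i(t)u_i(t)\,dt.
\end{equation}
Intensities are always evaluated at the state just before time $t$.

\xhdr{The spaced repetition problem}
In the \emph{budget problem}, there is one item, an exponent $b\ge1$ and a budget $n$, and we seek, over all schedules,
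\begin{equation}\label{eq:budget}
L_T^*(n)=\inf\big\{L_T:\EE N(T)\le n\big\},\qquad L_T=\EE\int_0^T(1-m(t))^b\,dt.
\end{equation}
For $b=1$ this maximizes the area under the recall curve. In the \emph{quadratic problem}, which is that of~\cite{tabibian} with no terminal penalty, there are prices $q_i>0$ and we seek, over all intensities,
\begin{equation}\label{eq:quadratic}
J_T^*=\inf_uJ_T(u),\qquad J_T(u)=\EE\int_0^T\sum_{i\in\Ical}\Big[\frac12(1-m_i(t))^2+\frac12q_iu_i(t)^2\Big]dt.
\end{equation}
Unless stated otherwise, limits are taken as $T\to\infty$ with the model fixed, and schedules may depend on $T$. A schedule is \emph{asymptotically optimal} for the first problem if $\EE N(T)\le(1+o(1))n$ and $L_T\le(1+o(1))L_T^*(n)$, and for the second if $J_T(u)\sim J_T^*$.

\section{The Optimal Reviewing Schedules}\label{sec:method}
We begin with the conservation law. We then treat one item, dependent items and groups of items in turn.

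\xhdr{Conservation of errors}
There is a bounded, positive, nonincreasing function $\rho$ (Appendix~\ref{app:resolvent}) such that
\begin{equation}\label{eq:resolvent}
K(t)+\int_0^tK(t-v)\rho(v)\,dv=1\quad\text{for all }t\ge0.\qquad\text{We set}\quad R(T)=1+\int_0^T\rho(t)\,dt.
\end{equation}
Thus $R(T)$ is the total input needed to raise a strength to one and hold it there until time $T$. It tends to infinity, and for a power law
\begin{equation}\label{eq:karamata}
R(T)\sim\frac{\sin\pi\nu}{\pi\nu c_0}\,T^\nu,\qquad \rho(T)\sim\frac{\nu R(T)}{T}.
\end{equation}
The dependence between items enters through the vector
\begin{equation}\label{eq:w}
w=\operatorname*{argmin}_{z\ge0}V(z),\qquad V(z)=\tfrac12z^\top Cz-\one^\top z.
\end{equation}
It is nonzero, and it equals $\one$ for independent items. The next theorem is proven in Appendix~\ref{app:conservation}.

\begin{theorem}\label{thm:conservation}
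There is a constant $A$, depending only on $C$ and the learning rates, such that for every schedule, item $i$ and horizon $T$ we have $\EE F_i(T)\le AR(T)$ and
\[
\EE\Big|F_i(T)-\frac{w_i}{\alpha_i}R(T)\Big|\le A\bigg[R(T)\Big(1+\sum_{j\in\Ical}\EE\int_0^T\rho(t)p_j(t)\,dt\Big)\bigg]^{1/2}.
\]
\end{theorem}
The right side is $o(R(T))$ whenever the $\rho$-weighted average probability of forgetting tends to zero.

\xhdr{Optimizing for one item}
Theorem~\ref{thm:conservation} and Eq.~\ref{eq:flux} suggest that $p(t)u(t)\approx\rho(t)/\alpha$ under any good schedule. Minimizing $\int p^b$ for a given $\int u$ under this constraint gives $u\propto p^b\propto\rho^{b/(b+1)}$. This calculation is not a proof, because a schedule might let $p$ oscillate and review only at its peaks. Lemma~\ref{lem:rate} in Appendix~\ref{app:rate} shows that nothing is gained in this way. It leads to the following theorem, proven in Appendix~\ref{app:frontier}.

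\begin{theorem}\label{thm:frontier}
Let $K$ be a power law, let $b\ge1$, and let $n=n(T)$ satisfy $R(T)=o(n)$ and $n=o(T)$. Then
\begin{equation}\label{eq:frontier}
L_T^*(n)\sim\nu^b\Big(\frac{b+1}{b\nu+1}\Big)^{b+1}\,T\Big(\frac{R(T)}{\alpha n}\Big)^b.
\end{equation}
The intensity $u(t)=\kappa(1-m(t))^b$ is asymptotically optimal for a suitable constant $\kappa=\kappa(T,n)$. Every asymptotically optimal schedule satisfies
\begin{equation}\label{eq:shape}
\EE N(xT)/n\to x^{(b\nu+1)/(b+1)}\qquad\text{for all }0<x<1.
\end{equation}
\end{theorem}
The conditions on $n$ say that the budget suffices for high recall and that the average gap is long. The exponent in Eq.~\ref{eq:shape} lies strictly between zero and one, so the gaps must expand, and must do so polynomially.

For $b=1$ the intensity in the theorem is that of \memorize, and Eq.~\ref{eq:frontier} becomes
\[
(\text{number of reviews})\times(\text{total forgetting})\sim\frac{4\nu}{(1+\nu)^2}\cdot\frac{TR(T)}{\alpha}.
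\]
Running \memorize{} requires an estimate of $m(t)$, and hence a fitted memory model. The conservation law removes this requirement, since the observed number of failures already estimates $R(t)/\alpha$. We define \tally{} as the schedule with intensity
\begin{equation}\label{eq:tally}
u(t)=\kappa\sqrt{\frac{1+F(t^-)}{1+t}}.
\end{equation}
Algorithm~\ref{alg:tally} samples from it exactly. The following theorem is proven in Appendix~\ref{app:tally}.

\begin{algorithm}[t]
\caption{The \tally{} Algorithm}\label{alg:tally}
\begin{algorithmic}[1]
\REQUIRE Effort parameter $\kappa>0$
\STATE $(t,F)\gets(0,0)$
\LOOP
\STATE Draw $E$ from the exponential distribution with mean one
\STATE $t\gets\big(\sqrt{1+t}+E/(2\kappa\sqrt{1+F})\big)^2-1$
\STATE Review the item at time $t$; if the recall fails, $F\gets F+1$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:tally}
Under the assumptions of Theorem~\ref{thm:frontier} with $b=1$, the following schedules are asymptotically optimal.
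\begin{itemize}
\item[(i)] \tally, for the budget $n=\frac{2\kappa}{1+\nu}\sqrt{TR(T)/\alpha}$. Here $\kappa$ may be any positive constant, or may depend on $T$.
\item[(ii)] For integer $n$, the fixed times $t_k=T(k/n)^{2/(1+\nu)}$, $1\le k\le n$. This remains true if each review is moved earlier by a bounded amount.
\end{itemize}
\end{theorem}
With a constant $\kappa$, \tally{} thus reaches the optimal trade-off without knowing $K$, $\alpha$, $\beta$ or $T$. Part (ii) shows that a hard budget, or a restriction to preferred times such as one slot per day, costs nothing to leading order.

\xhdr{Optimizing for multiple dependent items}
When items interact, one might expect that a scheduler must account for the effect of each review on all other items. Under quadratic loss, it suffices to respond to the current recall probability of each item (Appendix~\ref{app:dependent}).

\begin{theorem}\label{thm:dependent}
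Let $u_i^{M}(t)=q_i^{-1/2}(1-m_i(t))$ be the \memorize{} intensities.
\begin{itemize}
\item[(i)] If $\int_0^\infty K=\infty$, then for every matrix $C$, all learning rates and all prices,
\[
J_T^*\sim J_T(u^M)\sim R(T)\sum_{i\in\Ical}\frac{\sqrt{q_i}\,w_i}{\alpha_i}.
\]
Moreover, $u$ is asymptotically optimal if and only if $\sum_i\EE\int_0^T(1-m_i-\sqrt{q_i}\,u_i)^2dt=o(R(T))$.
\item[(ii)] If $\int_0^\infty K<\infty$ and all prices equal a large enough $q$, then $J_T(u^M)\ge\frac32J_T^*$ for every $T$.
\end{itemize}
\end{theorem}

\xhdr{Optimizing for groups of items}
Now suppose that each reviewing event covers one of finitely many nonempty groups $S_j\subseteq\Ical$, such as the words of a sentence. The groups cover $\Ical$ and may overlap. Group $j$ has intensity $u_j$ and price $q_j>0$, and the effort term in Eq.~\ref{eq:quadratic} becomes $\frac12\sum_jq_ju_j^2$. Item $i$ is then reviewed at rate $\Lambda_i(u)=\sum_{j:i\in S_j}u_j$. Let $v$ be the minimizer, and $\Theta$ the value, of the strictly convex program
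\begin{equation}\label{eq:program}
\min_{v\ge0}\ \frac12\sum_i\big(\alpha_i\Lambda_i(v)\big)^{-2}+\frac12\sum_jq_jv_j^2,
\end{equation}
and put $y_i=1/(\alpha_i\Lambda_i(v)^2)$. The next theorem is proven in Appendix~\ref{app:groups}.

\begin{theorem}\label{thm:groups}
Let $C=I$ and let $K$ be a power law. Then $J_T^*\sim\Theta R(T)$, and the intensities
\begin{equation}\label{eq:group-rule}
u_j(t)=q_j^{-1}\sum_{i\in S_j}y_i\,(1-m_i(t))
\end{equation}
are asymptotically optimal.
\end{theorem}
If the groups are the single items, then $y_i=\sqrt{q_i}$ and Eq.~\ref{eq:group-rule} is \memorize.

\section{Comparison with Baselines}\label{sec:baselines}
Tabibian et al.\ reported that \memorize{} outperforms uniform and threshold based schedules in their experiments. In our model, the size of the advantage can be computed. We consider a \emph{uniform} schedule with constant intensity $n/T$, and a \emph{threshold} schedule that reviews whenever $1-m(t)\ge\theta$, where $\theta=R(T)/(\alpha n)$. We also consider the \emph{geometric} schedule $t_k=T^{k/n}$, $1\le k\le n$, in which consecutive gaps have a constant ratio. The proof is in Appendix~\ref{app:baselines}.

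\begin{proposition}\label{pro:baselines}
Under the assumptions of Theorem~\ref{thm:frontier} with $b=1$, the uniform and threshold schedules both satisfy $\EE N(T)\sim n$ and
\[
\frac{L_T}{L_T^*(n)}\to\frac{(1+\nu)^2}{4\nu}.
\]
For the geometric schedule, this ratio tends to infinity.
\end{proposition}
Since the loss is inversely proportional to the budget, the first two baselines need $(1+\nu)^2/(4\nu)$ times as many reviews as \memorize{} or \tally{} to reach the same average recall. The factor is $1.125$ for $\nu=0.5$, $1.8$ for $\nu=0.2$ and $3.025$ for $\nu=0.1$. The two baselines err in opposite directions: the uniform schedule reviews a new item too rarely, and the threshold schedule reviews it too often.

\section{Conclusions}
For learners who learn from their errors and forget on many time scales, the number of failed recalls is asymptotically fixed by the memory model as long as recall stays high. We used this fact to find the optimal trade-off between reviews and forgetting, to reach it without a fitted model, and to handle dependent items and groups of items.

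These guarantees are asymptotic. They describe horizons over which $R(T)$ is large, and these can be long when $\nu$ is small. They concern recall throughout the horizon, and a single final test may call for a different schedule. We have not fitted the model to data, although Theorem~\ref{thm:conservation} offers a direct test: doubling the reviewing rate of well-remembered items should barely change the number of failures. The budget and group problems for dependent items remain open, as does the MCM without separation of time scales.

\appendix
\section{Properties of the Functions $\rho$ and $R$}\label{app:resolvent}
Throughout the appendices, $*$ is convolution on $[0,t]$, sums over $k$ run over $t_k\le T$, and $c$ is a positive constant that may change from line to line. We abbreviate $R(T)$ to $R$ when $T$ is clear.

A nonzero, locally integrable, completely monotone kernel $K$ satisfies $aK+\rho*K=1$ for some constant $a\ge0$ and some locally integrable, completely monotone $\rho$~\cite[Chapter~5, Theorem~5.4]{gls}. Letting $t\to0$ gives $a=1$, which is Eq.~\ref{eq:resolvent}. As $K$ is not constant, $\rho$ is nonzero, and so it is positive, smooth and nonincreasing on $(0,\infty)$. It is bounded, since $K(t)\int_0^t\rho\le1-K(t)$ gives $\rho(0):=\rho(0^+)\le-K'(0)<\infty$.

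For locally bounded $f$, the function $\rho*f$ is absolutely continuous, with derivative
\begin{equation}\label{eq:D}
\Dcal f(t):=\rho(0)f(t)-(|\rho'|*f)(t)=\rho(t)f(t)+\int_0^t|\rho'(v)|\big(f(t)-f(t-v)\big)dv.
\end{equation}

\begin{lemma}\label{lem:resolvent}
\begin{itemize}
\item[(a)] $R(T)\to\infty$. If $\int_0^\infty K=\infty$, then $\int_0^T\rho^2=o(R(T))$.
\item[(b)] $\int(1+\lambda T)^{-1}\gamma(d\lambda)\ge1/R(T)$.
\item[(c)] If $K$ is a power law, then Eq.~\ref{eq:karamata} holds.
\item[(d)] If $\Phi$ is convex and $C^1$ with $\Phi(0)=0$, then $\Dcal(\Phi(f))\le\nabla\Phi(f)^\top\Dcal f$. If $\Phi$ is concave instead, the inequality is reversed.
\end{itemize}
\end{lemma}
\begin{proof}
(a) If $\rho$ were integrable, then $K+\rho*K\to0$ by dominated convergence, contradicting Eq.~\ref{eq:resolvent}. Next, $\rho(t)\int_0^tK\le(\rho*K)(t)\le1$. If $K$ is not integrable, this gives $\rho(t)\to0$, and the second claim follows.

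(b) Taking Laplace transforms of Eq.~\ref{eq:resolvent} at $1/T$ gives
\begin{equation}\label{eq:laplace}
\int\frac{\gamma(d\lambda)}{1+\lambda T}=\int_0^\infty K(Tx)e^{-x}dx=\Big(\int_0^\infty R(Tx)e^{-x}dx\Big)^{-1}.
\end{equation}
The last integral is at most $R(T)$ by Jensen's inequality, because $R$ is concave.

(c) The middle term of Eq.~\ref{eq:laplace} is asymptotic to $c_0\Gamma(1-\nu)T^{-\nu}$. Karamata's Tauberian theorem~\cite[Theorem~1.7.1]{bgt} gives $R(T)\sim T^\nu/(c_0\Gamma(1-\nu)\Gamma(1+\nu))$, which is the first formula. Since $\rho$ is monotone, the monotone density theorem~\cite[Theorem~1.7.2]{bgt} allows us to differentiate it.

(d) Insert $\Phi(f(t))-\Phi(y)\le\nabla\Phi(f(t))^\top(f(t)-y)$ into Eq.~\ref{eq:D}, with $y=0$ and with $y=f(t-v)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:conservation}}\label{app:conservation}
Let $W(t)=\sum_{t_k\le t}a_ke_{i_k}$ and $P(t)=\sum_{t_k\le t}\ph_ke_{i_k}$. By Eqs.~\ref{eq:state} and~\ref{eq:resolvent},
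\begin{equation}\label{eq:inverse}
z+\rho*z=W,
\end{equation}
so $z'=-\Dcal z$ between reviews. If $a_k>0$, then just before review $k$ we have
\begin{equation}\label{eq:jump}
a_k\le\ph_k\le1-s_{i_k}.
\end{equation}
The first two steps below hold on every sample path.

\xhdr{The strengths are bounded}
Let $f(t)=V(z(t))$, with $V$ as in Eq.~\ref{eq:w}. Initially $f=0$. At a review, $f$ changes by $a_k(s_{i_k}-1)+a_k^2/2$, which is nonpositive by Eq.~\ref{eq:jump}. Between reviews, Lemma~\ref{lem:resolvent}(d) gives
\[
f'=-\nabla V(z)^\top\Dcal z\le-\Dcal f=-\rho(0)f+|\rho'|*f.
\]
Hence $f_+(t)\le\int_0^t|\rho'|*f_+\le\rho(0)\int_0^tf_+$, and $f\le0$ by Gr\"onwall's inequality. So $z$ stays in the bounded set $\{V\le0\}$. Since $p_i=1$ when $s_i<0$, there is a constant $B\ge1$, depending only on $C$, with $1-s_i\le Bp_i$ at all times. Eq.~\ref{eq:inverse} also gives
\begin{equation}\label{eq:crude}
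P_i(T)\le W_i(T)/\eps_0\le cR(T).
\end{equation}

\xhdr{An energy inequality}
Write $\|y\|^2=y^\top Cy$. The optimality conditions for Eq.~\ref{eq:w} are $w\ge0$, $Cw\ge\one$ and $w^\top Cw=w^\top\one$. Let $\psi_\lambda$ solve $\psi_\lambda'=-\lambda\psi_\lambda+\rho$ with $\psi_\lambda(0)=1$. By Eq.~\ref{eq:resolvent}, $\int\psi_\lambda\,d\gamma=1$. Define
\[
\zeta_\lambda=x_\lambda-\psi_\lambda w,\qquad H=\int\|\zeta_\lambda\|^2\gamma(d\lambda).
\]
Then $\int\zeta_\lambda\,d\gamma=z-w$, and initially $H=\|w\|^2$. Between reviews,
\[
H'+2\int\lambda\|\zeta_\lambda\|^2\gamma(d\lambda)=-2\rho\,w^\top C(z-w)=2\rho\,w^\top(\one-s)\le2B\rho\,w^\top p.
\]
At review $k$, by $Cw\ge\one$ and Eq.~\ref{eq:jump}, $H$ changes by
\[
2a_k\big(s_{i_k}-(Cw)_{i_k}\big)+a_k^2\le-a_k\ph_k\le-\eps_0\ph_k^2.
\]
Therefore
\begin{equation}\label{eq:energy}
\int\Big[\|\zeta_\lambda(T)\|^2+2\lambda\int_0^T\|\zeta_\lambda\|^2dt\Big]\gamma(d\lambda)+\eps_0\sum_k\ph_k^2\le D:=\|w\|^2+2B\int_0^T\rho\,w^\top p\,dt.
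\end{equation}
For every $\lambda$ we have $W(T)-Rw=\zeta_\lambda(T)+\lambda\int_0^T\zeta_\lambda\,dt$. By the Cauchy-Schwarz inequality, the bracket in Eq.~\ref{eq:energy} is thus at least $\|W(T)-Rw\|^2/(1+\lambda T/2)$. Lemma~\ref{lem:resolvent}(b) now yields
\begin{equation}\label{eq:pathwise}
\frac{\|W(T)-Rw\|^2}{R}+\eps_0\sum_k\ph_k^2\le D.
\end{equation}

\xhdr{From inputs to failures}
The difference $F_i(T)-P_i(T)$ is a sum of martingale differences $1-r_k-\ph_k$, whose conditional variances are at most $\ph_k$. By Eq.~\ref{eq:crude}, $\EE F_i(T)=\EE P_i(T)\le cR$ and $\EE|F_i(T)-P_i(T)|\le c\sqrt R$. By Eq.~\ref{eq:update},
\[
\EE|W_i(T)-\alpha_iP_i(T)|\le\EE\sum_k(1-r_k)\ph_k=\EE\sum_k\ph_k^2.
\]
Together with Eq.~\ref{eq:pathwise}, this shows that both $P_i(T)$ and $F_i(T)$ are within $c(\sqrt R+\sqrt{R\,\EE D}+\EE D)$ of $w_iR/\alpha_i$ in $L^1$. Since $D\le cR$, we have $\EE D\le c\sqrt{R\,\EE D}$, and the theorem follows. \qed

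\medskip
For power laws we will use the following consequence. Let $g(x)=\nu x^{\nu-1}$, a probability density on $(0,1)$.

\begin{lemma}\label{lem:local}
Let $C=I$, let $K$ be a power law, and suppose that $\EE\int_0^Tp_j=o(T)$ for all $j$. Then $F_i(xT)/R$ and $P_i(xT)/R$ converge to $x^\nu/\alpha_i$ in $L^1$, uniformly in $x\in[0,1]$. In particular, for continuous $\chi$ on $[0,1]$,
\[
\frac{\alpha_i}{R}\,\EE\sum_{k:i_k=i}\chi(t_k/T)\,\ph_k\to\int_0^1\chi g\,dx.
\]
\end{lemma}
\begin{proof}
Since $\rho$ is nonincreasing and $0\le p_j\le1$, we have $\int_0^T\rho p_j\le R(\int_0^Tp_j)$. By concavity of $R$ and Eq.~\ref{eq:karamata}, the expectation of this is $o(R(T))$. Apply the bounds just proven at time $xT$, and use that $R(xT)/R(T)\to x^\nu$ uniformly on $[0,1]$. The last claim is the resulting weak convergence of measures.
\end{proof}

\section{Lemma~\ref{lem:rate}}\label{app:rate}
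This lemma says that, however the reviews are timed, keeping the forgetting probability at level $p$ takes at least $\rho/(\alpha p)$ reviews per unit time. We state it for the rescaled forgetting probability
\[
Y(x)=\frac{\alpha n}{R(T)}\,p(xT),\qquad 0\le x\le1.
\]

\begin{lemma}\label{lem:rate}
Let $C=I$, let $K$ be a power law, and consider the reviews of one fixed item. Suppose that, along a sequence $T\to\infty$, we have $R=o(n)$, $n=o(T)$, $\EE N(T)=O(n)$ and $\EE\int_0^1Y=O(1)$. Then, for every $\delta>0$ and every $C^1$ function $\chi\ge0$ with compact support in $(0,1)$,
\[
\EE\int_0^1\frac{\chi(x)g(x)}{\delta+Y(x)}\,dx\le\frac1n\,\EE\sum_k\chi(t_k/T)+o(1).
\]
\end{lemma}
\begin{proof}
We first remove the short-lived effect of each review. Fix $h>0$, put $\eta=K(h)<1$, and define
\[
\tilde p(t)=1-\sum_{t_k\le t}a_kK(t-t_k+h)\in[p(t),1].
\]
We have $W(T)\le R$ by Eq.~\ref{eq:inverse}, and $\int_0^\infty(K(v)-K(v+h))\,dv\le h$. Hence
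\begin{equation}\label{eq:smooth}
\int_0^T(\tilde p-p)\,dt\le hR.
\end{equation}
The function $K(\cdot+h)/\eta$ is again a power-law forgetting curve. Let $\tilde\rho$, $\tilde R$ and $\tilde\Dcal$ be the objects associated with it. By Eq.~\ref{eq:karamata}, $\tilde\rho\sim\eta\rho$ and $\tilde R\sim\eta R$. The analogue of Eq.~\ref{eq:inverse} reads $\tilde p+\tilde\rho*\tilde p=\tilde R-\eta W$, so $\tilde p'+\tilde\Dcal\tilde p=\tilde\rho$ between reviews.

Now set
\[
\theta=\frac{\delta R}{\alpha n},\qquad\Phi(y)=\log(1+y/\theta),\qquad\Psi=\Phi(\tilde p)+\tilde\rho*\Phi(\tilde p)\ge0.
\]
Between reviews, Lemma~\ref{lem:resolvent}(d) gives
\[
\Psi'\ge\Phi'(\tilde p)\,(\tilde p'+\tilde\Dcal\tilde p)=\frac{\tilde\rho}{\theta+\tilde p}.
\]
At review $k$, $\tilde p$ falls by $\eta\eps_k\ph_k$, which is at most a fraction $\eta\eps_k$ of its value. So $\Psi$ falls by at most $-\log(1-\eta\eps_k)\le\eta\eps_k/(1-\eta)$. Integrating $\chi(t/T)\,d\Psi(t)$ by parts, we obtain
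\begin{equation}\label{eq:log}
\int_0^T\frac{\chi(t/T)\,\tilde\rho(t)}{\theta+\tilde p(t)}\,dt\le\frac{\eta}{1-\eta}\sum_k\chi(t_k/T)\,\eps_k+\frac{\max|\chi'|}{T}\int_0^T\Psi\,dt.
\end{equation}

We take expectations and make three changes, each at a cost of $o(n)$. First, $\int_0^T\Psi\le\tilde R(T)\theta^{-1}\int_0^T\tilde p$, and $\EE\int_0^T\tilde p=O(TR/n)+hR=O(T\theta)$. The last term of Eq.~\ref{eq:log} therefore has expectation $O(R)$, and we drop it. Second, $\eps_k\le\alpha+(1-r_k)$ and $\EE F(T)=O(R)$, so we may replace $\eps_k$ by $\alpha$. Third, uniformly for $x$ in the support of $\chi$,
\[
\tilde\rho(xT)=(1+o(1))\,\eta\,g(x)R/T.
\]
By Eq.~\ref{eq:smooth}, replacing $\tilde p$ by $p$ on the left thus costs $O\big((R/T)\,hR/\theta^2\big)=O(n^2/T)=o(n)$.

Since $\theta+p(xT)=(\delta+Y(x))R/(\alpha n)$, dividing by $\eta\alpha n$ gives
\[
\EE\int_0^1\frac{\chi g}{\delta+Y}\,dx\le\frac1{1-\eta}\cdot\frac1n\,\EE\sum_k\chi(t_k/T)+o(1).
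\]
Finally, $\EE N(T)/n$ is bounded and $\eta\to0$ as $h\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:frontier}}\label{app:frontier}
For an open interval $I\subseteq(0,1)$, let $G_I=\int_Ig^{b/(b+1)}$, and let $G=G_{(0,1)}$. Direct calculation gives
\[
G^{b+1}=\nu^b\Big(\frac{b+1}{b\nu+1}\Big)^{b+1},\qquad
\frac{G_{(0,x)}}{G}=x^{(b\nu+1)/(b+1)},\qquad
L_T=T\Big(\frac{R}{\alpha n}\Big)^b\,\EE\int_0^1Y^b.
\]

\xhdr{Lower bound and shape}
Take any schedules with $\EE N(T)\le(1+o(1))n$ and fix $x\in(0,1)$. Consider a sequence of horizons along which $\EE\int_0^1Y^b$ is bounded and $\EE N(xT)/n\to\sigma\in[0,1]$. Since $b\ge1$, Lemma~\ref{lem:rate} applies. If $0\le\chi\le1$ is supported in $I$, H\"older's inequality gives
\[
\Big(\int_I(\chi g)^{b/(b+1)}\Big)^{b+1}\le\Big(\EE\int_I\frac{\chi g}{\delta+Y}\Big)^b\ \EE\int_I(\delta+Y)^b.
\]
By the lemma, the first expectation is at most $\sigma+o(1)$ for $I=(0,x)$, and at most $1-\sigma+o(1)$ for $I=(x,1)$. This forces $0<\sigma<1$. Letting $\delta\to0$, by Minkowski's inequality, and then letting $\chi$ increase to the indicator of $I$, we get
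\begin{equation}\label{eq:split}
\liminf\EE\int_0^1Y^b\ge\frac{G_{(0,x)}^{b+1}}{\sigma^b}+\frac{G_{(x,1)}^{b+1}}{(1-\sigma)^b}.
\end{equation}
The right side is strictly convex in $\sigma$, with minimum $G^{b+1}$ at $\sigma=G_{(0,x)}/G$. This proves the lower bound in Eq.~\ref{eq:frontier}. Together with the upper bound below, it also proves Eq.~\ref{eq:shape}.

\xhdr{Upper bound}
Let $u=\kappa p^b$ with $\kappa=G^{-(b+1)}(n/T)(\alpha n/R)^b$. In terms of $x=t/T$,
\[
u\,dt=n\,G^{-(b+1)}Y^b\,dx,\qquad p\,u\,dt=(R/\alpha)\,G^{-(b+1)}Y^{b+1}\,dx.
\]
Since $\EE F(T)=O(R)$, Eq.~\ref{eq:flux} shows that $\EE\int_0^1Y^{b+1}$ is bounded. Hence $\EE\int_0^Tp=O(TR/n)=o(T)$, and Lemma~\ref{lem:local} applies. Take $\chi=g^{-1/(b+1)}$, which extends continuously to $[0,1]$ and satisfies $\int_0^1\chi g=\int_0^1\chi^{-b}=G$. The lemma gives $\EE\int_0^1\chi Y^{b+1}\to G^{b+2}$. By H\"older's inequality,
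\[
\EE\int_0^1Y^b\le\Big(\EE\int_0^1\chi Y^{b+1}\Big)^{b/(b+1)}\Big(\int_0^1\chi^{-b}\Big)^{1/(b+1)}\to G^{b+1}.
\]
This gives the required bound on $L_T$, and also $\EE N(T)\le(1+o(1))n$. To meet the budget exactly, apply the construction to $(1-\delta)n$ and let $\delta\to0$. \qed

\section{Proof of Theorem~\ref{thm:tally}}\label{app:tally}
By Theorem~\ref{thm:frontier}, the loss to be matched is $\frac{4\nu}{(1+\nu)^2}\frac{TR}{\alpha n}$.

(i) Failures occur with intensity $pu$. If $\tau_l$ is the time of the $l$-th failure, then $u(\tau_l)=\kappa\sqrt{l/(1+\tau_l)}$. Using $l^{-1/2}\le2(\sqrt l-\sqrt{l-1})$ and integrating by parts,
\[
L_T=\EE\int_0^T\frac{pu}{u}\,dt=\frac1\kappa\,\EE\sum_{l\le F(T)}\sqrt{\frac{1+\tau_l}{l}}
\le\frac2\kappa\bigg[\sqrt{1+T}\ \EE\sqrt{F(T)}-\int_0^T\frac{\EE\sqrt{F(t)}}{2\sqrt{1+t}}\,dt\bigg].
\]
Since $\EE F(T)=O(R)$, this is $O(\sqrt{TR}/\kappa)=O(TR/n)=o(T)$. Lemma~\ref{lem:local} then gives $\EE\sqrt{F(xT)}=\sqrt{R/\alpha}\,(x^{\nu/2}+o(1))$ uniformly in $x$. Hence
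\[
L_T\le\frac2\kappa\sqrt{\frac{TR}{\alpha}}\Big(1-\frac1{1+\nu}+o(1)\Big)=(1+o(1))\frac{4\nu}{(1+\nu)^2}\frac{TR}{\alpha n}.
\]
By Jensen's inequality and the same lemma,
\[
\EE N(T)\le\kappa\int_0^T\sqrt{\frac{1+\EE F(t)}{1+t}}\,dt=(1+o(1))\frac{2\kappa}{1+\nu}\sqrt{\frac{TR}{\alpha}}=(1+o(1))n.
\]

(ii) Put $t_0=0$ and $\chi(x)=x^{(1-\nu)/2}$. The function $p$ is nondecreasing between reviews, and $t_k$ is convex in $k$. Therefore
\[
\int_0^Tp\,dt\le\sum_k\ph_k(t_k-t_{k-1})\le\frac{2T}{(1+\nu)n}\sum_k\chi(t_k/T)\,\ph_k.
\]
By Eq.~\ref{eq:crude} this is $o(T)$, so Lemma~\ref{lem:local} applies. The claim follows from $\int_0^1\chi g=2\nu/(1+\nu)$. If each review is moved earlier by at most $\Delta$, each gap grows by at most $\Delta$, a final stretch of length at most $\Delta$ appears, and $\chi(t_k/T)$ changes by $o(1)$ uniformly in $k$. The bound then increases by $O(\Delta R)+o(TR/n)=o(TR/n)$. \qed

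\section{Proof of Theorem~\ref{thm:dependent}}\label{app:dependent}
(i) Completing the square and using Eq.~\ref{eq:flux},
\begin{equation}\label{eq:square}
J_T(u)=\sum_i\sqrt{q_i}\,\EE F_i(T)+\frac12\sum_i\EE\int_0^T(p_i-\sqrt{q_i}\,u_i)^2dt.
\end{equation}
By Theorem~\ref{thm:conservation}, the first sum is $O(R)$ for every $u$. The second vanishes for $u^M$. So $J_T(u^M)=O(R)$, and it suffices to consider intensities with $J_T(u)=O(R)$. For these, the Cauchy-Schwarz inequality and Lemma~\ref{lem:resolvent}(a) give
\[
\EE\int_0^T\rho\,p_j\le\Big(\int_0^T\rho^2\Big)^{1/2}\big(2J_T(u)\big)^{1/2}=o(R).
\]
Theorem~\ref{thm:conservation} then yields
\begin{equation}\label{eq:conserved}
\EE F_i(T)=(w_i/\alpha_i+o(1))R.
\end{equation}
Thus the first sum in Eq.~\ref{eq:square} is asymptotic to $R\sum_i\sqrt{q_i}\,w_i/\alpha_i$ for all such $u$. The constant is positive because $w\ge0$ and $w\ne0$. Both claims follow.

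(ii) Let $\mu=\int_0^\infty K$. Since $|C_{ij}|\le1$ and $a_k\le1$, we have $m_i(t)\le\sum_{t_k\le t}K(t-t_k)$. The total intensity of \memorize{} is at most $|\Ical|q^{-1/2}$. So if $\sqrt q\ge8|\Ical|\mu$, then $\EE m_i(t)\le1/8$ for all $t$, and
\[
J_T(u^M)=\sum_i\EE\int_0^T(1-m_i)^2dt\ge\tfrac34|\Ical|T.
\]
Never reviewing costs $\frac12|\Ical|T$. \qed

\section{Proof of Theorem~\ref{thm:groups}}\label{app:groups}
Write $\Lambda_i=\Lambda_i(v)$ and $\pi_i=1/(\alpha_i\Lambda_i)$, so that $y_i=\pi_i/\Lambda_i=\alpha_i\pi_i^2$. The derivative of the objective in Eq.~\ref{eq:program} with respect to $v_j$ is $q_jv_j-\sum_{i\in S_j}y_i\pi_i$. It would be negative if $v_j=0$, so $v_j>0$ and the derivative vanishes. Let $c_{ij}=y_i\pi_iv_j$ if $i\in S_j$, and $c_{ij}=0$ otherwise. Then
\begin{equation}\label{eq:marginals}
\sum_jc_{ij}=\pi_i^2,\qquad\sum_ic_{ij}=q_jv_j^2,\qquad\sum_i\frac{y_i}{\alpha_i}=\sum_i\pi_i^2=\sum_jq_jv_j^2=\Theta.
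\end{equation}

\xhdr{Lower bound}
Expanding the squares and using Eqs.~\ref{eq:flux} and~\ref{eq:marginals}, we find that every $u$ satisfies
\[
J_T(u)=\sum_iy_i\,\EE F_i(T)+\frac12\,\EE\int_0^T\sum_{i,j}c_{ij}\Big(\frac{p_i}{\pi_i}-\frac{u_j}{v_j}\Big)^2dt.
\]
If $J_T(u)=O(R)$, then Eq.~\ref{eq:conserved} holds with $w=\one$, by the same argument as before. Hence $J_T^*\ge(\Theta-o(1))R$.

\xhdr{Upper bound}
Let $u$ be given by Eq.~\ref{eq:group-rule}. Let $\QQ$ be the joint law of the reviewing process and an independent point $x\in(0,1)$ with density $g$. Define
\[
X_i=\frac{p_i(xT)}{\pi_i\sqrt{g(x)R/T}},\qquad U_j=\frac{u_j(xT)}{v_j\sqrt{g(x)R/T}},\qquad Z=\sum_jq_jv_j^2U_j^2.
\]
Then
\begin{equation}\label{eq:rescaled}
\frac{J_T(u)}{R}=\frac12\sum_i\pi_i^2\,\EE_\QQ X_i^2+\frac12\,\EE_\QQ Z,\qquad q_jv_j^2U_j=\sum_ic_{ij}X_i.
\end{equation}
Every item belongs to a group, so $X_i^2\le cZ$. Eq.~\ref{eq:group-rule} also gives $\sum_jq_ju_j^2=\sum_iy_ip_i\Lambda_i(u)$, whence $R\,\EE_\QQ Z=\sum_iy_i\EE F_i(T)=O(R)$. Thus $J_T(u)=O(R)$, and Eq.~\ref{eq:conserved} gives $\EE_\QQ Z\to\Theta$. By Eqs.~\ref{eq:marginals} and~\ref{eq:rescaled} and the Cauchy-Schwarz inequality,
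\begin{equation}\label{eq:mean}
\sum_i\pi_i^2\,\EE_\QQ X_i=\sum_jq_jv_j^2\,\EE_\QQ U_j\le\sqrt{\Theta\,\EE_\QQ Z}=\Theta+o(1).
\end{equation}

It remains to show that the $X_i$ concentrate. We apply Lemma~\ref{lem:rate} to item $i$ with $n=\sqrt{TR}$. Its hypotheses follow from $J_T(u)=O(R)$ and the Cauchy-Schwarz inequality, and here $Y=\sqrt g\,X_i/\Lambda_i$. Use the test function $\chi\sqrt g$, where $0\le\chi\le1$, and use $\delta\sqrt\nu/\Lambda_i$ in place of $\delta$. Since $g\ge\nu$, we obtain
\[
\Lambda_i\,\EE_\QQ\frac{\chi(x)}{\delta+X_i}\le\sum_{j:i\in S_j}v_j\,\EE_\QQ U_j+o(1).
\]
As $1/(\delta+X_i)\le1/\delta$, we may let $\chi$ increase to one. We multiply by $y_i\pi_i$, sum over $i$, and use Eq.~\ref{eq:mean} to get $\sum_i\pi_i^2\,\EE_\QQ(\delta+X_i)^{-1}\le\Theta+o(1)$. Adding Eq.~\ref{eq:mean},
\[
\sum_i\pi_i^2\,\EE_\QQ\Big[(\delta+X_i)+\frac1{\delta+X_i}-2\Big]\le\delta\Theta+o(1).
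\]
The function $t+1/t-2$ is nonnegative on $(0,\infty)$ and bounded away from zero outside any neighborhood of $1$. Since $\delta$ is arbitrary, $X_i\to1$ in $\QQ$-probability. It follows that $U_j\to1$ and $Z\to\Theta$ in probability. Because $Z\ge0$ and $\EE_\QQ Z\to\Theta$, the convergence of $Z$ also holds in $L^1$. Then $X_i^2\le cZ$ implies $\EE_\QQ X_i^2\to1$, and Eq.~\ref{eq:rescaled} gives $J_T(u)/R\to\Theta$. \qed

\section{Proof of Proposition~\ref{pro:baselines}}\label{app:baselines}
For the first two schedules, it suffices to show that $\EE N(T)\sim n$ and $L_T\sim TR/(\alpha n)$.

The uniform schedule has $\EE N(T)=n$ and, by Eq.~\ref{eq:flux}, $L_T=(T/n)\,\EE F(T)$. This is $o(T)$, so Lemma~\ref{lem:local} gives $\EE F(T)\sim R/\alpha$.

The threshold schedule begins with reviews at time zero until $p<\theta$. Their values $\ph_k$ are at least $\theta$ and sum to at most $1/\eps_0$. Afterwards $p\le\theta=o(1)$, and every review has $\ph_k=\theta$. Hence $|P(T)-\theta N(T)|\le1/\eps_0$, and Lemma~\ref{lem:local} gives $\EE N(T)\sim n$. If review $k$ is the latest one before time $t$, then $p(t)\ge\ph_k(1-K(t-t_k))$, because the contributions of earlier reviews can only have decayed. Thus, for every $h>0$,
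\[
\theta\,(1-K(h))\,\big(T-h\,\EE N(T)\big)\le L_T\le\theta T.
\]
Since $n=o(T)$ and $K(h)\to0$ as $h\to\infty$, we get $L_T\sim\theta T=TR/(\alpha n)$.

The geometric schedule has $N(T/2)/n\to1$. We showed in Appendix~\ref{app:frontier} that this is impossible along any sequence on which $\EE\int_0^1Y$ is bounded. \qed

\section{The Multiscale Context Model}\label{app:mcm}
We now consider the MCM as formulated in~\cite[Appendix~F]{tabibian}. One item has units $x_1,\dots,x_M$, initially zero, with time constants $\tau_1<\dots<\tau_M$ and positive weights $\gamma_l$ that sum to one. Let $s_l=\sum_{j\le l}\gamma_jx_j/\sum_{j\le l}\gamma_j$. Between reviews $x_l'=-x_l/\tau_l$, and review $k$ adds $\eps_k(1-s_l)$ to $x_l$, with $\eps_k$ as in Eq.~\ref{eq:update}. We put $m=\min\{1,s_M\}$ and $p=1-m$, and a recall succeeds with probability $\max\{0,m\}$.

\begin{proposition}
Let $M\ge2$ and $0<\beta\le\alpha\le1$, and fix all parameters except $\tau=\tau_M$. As $\tau\to\infty$ with $T\ge\tau^2$,
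\[
J_T^*\sim J_T(u^M)\sim\frac{\sqrt q\,T}{\alpha\gamma_M\tau},
\]
where $u^M=q^{-1/2}(1-m)$ is the \memorize{} intensity.
\end{proposition}
\begin{proof}
Constants do not depend on $\tau$ or $T$. A review replaces $x_l$ by a convex combination of $x_l$ and a fixed affine function of $x_1,\dots,x_{l-1}$. By induction on $l$, all units are bounded. Let $f=\sum_{l<M}\gamma_lx_l$ and $e=1-\gamma_Mx_M$, so that $p=(e-f)_+$. The units in $f$ decay at fixed rates, so $\int_0^T|f|\le cN(T)$. The dynamics of $x_M$ give
\begin{equation}\label{eq:balance}
\gamma_M\sum_k\eps_k(1-s_M(t_k^-))=\frac1\tau\int_0^T(1-e)\,dt+O(1).
\end{equation}

Suppose that $J_T(u)=O(T/\tau)$. By the Cauchy-Schwarz inequality, $\EE N(T)$ and $\EE\int_0^Tp$ are $O(T\tau^{-1/2})$. So is $\EE\int_0^Te_+$, since $e_+\le p+|f|$. The left side of Eq.~\ref{eq:balance} is at most $\alpha\gamma_M\sum_k\ph_k$, and $J_T(u)\ge\sqrt q\,\EE\sum_k\ph_k$. This proves the lower bound.

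For \memorize, $J_T=\sqrt q\,\EE\sum_k\ph_k$, and $1-s_M(t_k^-)=\ph_k>0$ at every review. Eq.~\ref{eq:balance} gives $J_T=O(T/\tau)$, so the estimates above apply. Also $\EE\sum_k\eps_k\ph_k\ge\alpha\,\EE\sum_k\ph_k-\EE\sum_k\ph_k^2$. By Eq.~\ref{eq:balance}, it thus suffices to prove that $\EE\sum_k\ph_k^2=o(T/\tau)$ and $\EE\int_0^Te^2=o(T)$.

Between reviews, $e'=(1-e)/\tau$. At review $k$, $e$ falls from $\ph_k+f_k$ by $\gamma_M\eps_k\ph_k$, where $f_k=f(t_k^-)$. Summing the changes of $e^2$ gives
\[
\frac2\tau\int_0^Te^2dt+\gamma_M\beta\sum_k\ph_k^2\le1+\frac2\tau\int_0^Te_+\,dt+2\sum_k\ph_k(f_k)_-.
\]
It remains to show that the last sum has expectation $o(T/\tau)$.

Put $h=\tau_{M-1}\log\tau$. Split the reviews into maximal clusters in which consecutive gaps are at most $h$, and call a cluster \emph{long} if it has at least three reviews. Just before the first review of a cluster, $|x_l|\le c/\tau$ for $l<M$. If these units were exactly zero, one review would leave them in $[0,1]$ and a second could only increase them. The updates are affine, so $f\ge-c/\tau$ until just before the third review of the cluster. The clusters that are not long therefore contribute $O(T/\tau^2)$ to the expected sum.

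Next, $e_+^2$ grows at rate at most $2e_+/\tau$ and never increases at a review. At the first review of a cluster, either $\ph_k\le c/\tau$, or $e\ge\ph_k/2$ and $e_+^2$ falls by at least a constant times $\ph_k^2$. Summing over first reviews only, we get $\EE\sum_{\rm first}\ph_k^2=O(T\tau^{-3/2})$.

After a first review $k$, we have $p\le\ph_k+ch/\tau$ for a time $2h$ or until the third review, whichever comes first. So the cluster becomes long with conditional probability at most $ch^2(\ph_k+h/\tau)^2$, and the expected number of long clusters is $O(h^2T\tau^{-3/2})$. By Eq.~\ref{eq:balance}, applied to the time span of a cluster, the sum of $\ph_k$ over a cluster of duration $\ell$ is at most $c(1+\ell/\tau)$. The durations add up to at most $hN(T)$, and $f$ is bounded. Long clusters therefore contribute $O(h^2T\tau^{-3/2})=o(T/\tau)$ in expectation.
\end{proof}

\end{document}
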